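# A Sharp Complete-Case Threshold for False Likelihood Maxima in Categorical Block-Conditional MAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-conditional missing at random (BCMAR) models of Zhou, Little and Kalbfleisch (2010) have nonconcave loglikelihoods and are usually fitted by the EM algorithm. We ask how common complete cases must be for EM to be reliable from every starting value. We consider correctly specified models for categorical data, with unrestricted cell probabilities, an unrestricted BCMAR mechanism and positive true parameters. The answer is a universal constant $w_*$, the best constant in a cyclic inequality, and $6/11<w_*\le 11/20$. Suppose that every cell is completely observed with probability at least $w_*$. Then, for any number of blocks, variables and categories, every stationary point of the population likelihood has the true cell probabilities. With probability tending to one, EM converges from every positive starting value, and all its limits are root-$n$ consistent. Below $w_*$, there are three-variable models with a false local maximum that traps EM in all large samples.

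*Key words and phrases:* Block-conditional MAR models, EM algorithm, categorical data, local maxima, cyclic inequalities.

## 1. Introduction

Maximum likelihood (ML) estimates for incomplete contingency tables are commonly computed by the EM algorithm (Dempster, Laird and Rubin, 1977). If the data are missing at random (MAR; Rubin, 1976) and the cell probabilities are unrestricted, the loglikelihood is concave. Otherwise the missing-data mechanism is estimated along with the cell probabilities, concavity is lost, and the answer may depend on the starting value.

Let $Z=(Z_{(1)},\dots,Z_{(B)})$ be a vector of categorical variables arranged in blocks, with cell probabilities $\theta(z)$. Let $M=(M_{(1)},\dots,M_{(B)})$ be the missing-data indicators, so that $M=0$ for a complete case. Zhou, Little and Kalbfleisch (2010) call the mechanism $g(m|z)=\Pr(M=m|Z=z)$ *block-conditional MAR* if

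$$
g(m|z)=\prod_{j=1}^B g_j\bigl(m_{(j)}\mid z_{(1)},m_{(1)},\dots,z_{(j-1)},m_{(j-1)},z_{\mathrm{obs},(j)}\bigr). \tag{1.1}
$$

Missingness in a block may thus depend on unobserved values in earlier blocks. We place no further restriction on $\theta$ or $g$. A parameter $(\theta,g)$ is *positive* if all $\theta(z)$ and $g(m|z)$ are positive.

Zhou, Little and Kalbfleisch estimate $\theta$ consistently from a reduced likelihood that discards some of the data. To use all the data they turn to EM, leaving open whether the full likelihood is unimodal. Because the reduced likelihood identifies $\theta$, one might hope that a sufficient share of complete cases keeps EM away from false solutions. Does one share suffice for all block structures, and what is it?

The answer involves an elementary inequality. For $0<w<1$ and positive $a_1,\dots,a_N$, with indices taken modulo $N$, put

$$
b_i=wa_i+(1-w)a_{i+1},\qquad S_w(a)=\sum_{i=1}^N a_i\Bigl(\frac{b_i}{b_{i-1}}-1\Bigr). \tag{1.2}
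$$

Let $\mathcal W$ be the set of $w$ such that $S_w(a)\ge0$ for all $N\ge2$ and all such $a$. Below, stationary points include those on the boundary of the parameter space.

**Theorem 1.** *We have $\mathcal W=[w_*,1)$, where $6/11<w_*\le11/20$.*

*(a) In any categorical BCMAR model, suppose that the true parameter $(\theta^*,g^*)$ is positive and that $g^*(0|z)\ge w_*$ for all $z$. Then every stationary point of the population loglikelihood is a global maximum and has $\theta=\theta^*$.*

*(b) For every $w<w_*$, there is a model with three single-variable blocks, and a positive true parameter with $g^*(0|z)\ge w$ for all $z$, whose population loglikelihood has a local maximum with $\theta\ne\theta^*$. If $w<1/2$, the three variables can be binary.*

**Theorem 2.** *Consider $n$ independent cases from $(\theta^*,g^*)$, and EM with exact M steps.*

*(a) Under the assumptions of Theorem 1(a), the supremum of $\|\theta-\theta^*\|$ over all stationary points of the sample loglikelihood is $O_p(n^{-1/2})$. With probability tending to one, EM converges to a stationary point from every positive starting value.*

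*(b) For each model constructed for Theorem 1(b), there are $\varepsilon>0$ and a nonempty open set of positive starting values with the following property. Almost surely, for all large $n$, all EM iterates from these starting values satisfy $\|\theta-\theta^*\|\ge\varepsilon$.*

So 55% complete cases in every cell is always enough, and 54.5% is not.

Earlier work gives guarantees of other kinds. Wu (1983) relates EM limits to stationary points, and obtains global maxima by assuming unimodality. Jaeger (2005) and Hoşten and Sullivant (2007) study categorical likelihoods with ignorable mechanisms. Baker and Laird (1988) show that nonignorable models can have boundary solutions. Tikka and Karvanen (2024) give rank conditions for identifying categorical mechanisms of the kind that occur in (1.1); our results do not need $g$ to be identified.

For latent variable models, multiple maxima are well documented (Fienberg et al., 2007), even at the population level (Jin et al., 2016). The guarantees of Balakrishnan, Wainwright and Yu (2017) require a start near the truth. Closest in spirit is Sula and Zheng (2022), who show that labeled cases improve the contraction of population EM, locally for exponential family mixtures and over wider ranges of starting values for symmetric mixtures of two normals. We know of no earlier sharp threshold for a general class of nonignorable categorical models.

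Section 2 describes the stationary points. Sections 3 and 4 connect them with (1.2), and Section 5 bounds $w_*$ and completes the proof of Theorem 1. Section 6 proves Theorem 2. Section 7 shows that the counterexamples need three variables, and Section 8 discusses limitations.

## 2. Stationary Points of the BCMAR Likelihood

A mechanism satisfies (1.1) if and only if, for each $j$, the marginal probability $g(m_{(1)},\dots,m_{(j)}|z)$ depends on $z$ only through $z_{(1)},\dots,z_{(j-1)},z_{\mathrm{obs},(j)}$. Necessity follows by summing out later blocks. For sufficiency, take $g_j$ to be the ratio of successive marginals, and uniform where the denominator vanishes. These restrictions are linear, so the BCMAR mechanisms form a polytope $\mathcal G$. The same device gives the sequence form of a game (von Stengel, 1996). The parameter space is $\Xi=\Theta\times\mathcal G$, where $\Theta$ is the probability simplex.

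An observed cell $o=(m,z_{\mathrm{obs}})$ has probability

$$
P(o)=P_{\theta,g}(o)=\sum_{z_{\mathrm{mis}}}\theta(z)g(m|z).
$$

For a distribution $Q$ on the observed cells, let $\ell_Q(\theta,g)=\sum_oQ(o)\log P(o)$. The population loglikelihood has $Q=P^*=P_{\theta^*,g^*}$. The sample loglikelihood has $Q$ equal to the empirical distribution.

A point of $\Xi$ is *stationary* if $\ell_Q$ is finite there and has no positive derivative in a feasible direction. Put $L=Q/P$, with $L=0$ where $Q=0$. We also regard functions of $o$ as functions of $(z,m)$. The partial derivatives of $\ell_Q$ in $\theta(z)$ and $g(m|z)$ are $\sum_mg(m|z)L$ and $\theta(z)L$.

If $Q$ is positive on the complete cells, then a stationary point has $\theta>0$, and stationarity is equivalent to

$$
\sum_m g(m|z)L(z,m)=1\quad\text{for all }z, \tag{2.1}
$$

$$
\sum_{z,m}\theta(z)\{g'(m|z)-g(m|z)\}L(z,m)\le0\quad\text{for all }g'\in\mathcal G. \tag{2.2}
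$$

Since $\ell_Q(\theta,\cdot)$ is concave, (2.2) says that $g$ maximizes it.

The next lemma is the reason for working with BCMAR models. A stationary point gets the probability of a complete case right, whatever errors it makes in $\theta$.

**Lemma 1.** *Let $(\theta^*,g^*)$ be positive. There is a constant $C$ such that, for every positive $Q$, every stationary point of $\ell_Q$ satisfies*

$$
\max_z|g(0|z)-g^*(0|z)|\le C\|Q-P^*\|.
$$

*Proof.* Call a factor in (1.1) *initial* if it is evaluated at $m_{(1)}=\dots=m_{(j-1)}=0$. Initial factors depend only on observed values, so they come outside the sum defining $P(o)$. Hence $\ell_Q$ is the sum of a term involving only the initial factors and a term free of them. The first term corresponds to the factor $L_{\mathrm M}$ of Zhou, Little and Kalbfleisch (2010, Section 2).

Since $g$ maximizes $\ell_Q(\theta,\cdot)$, the first term is at least as large for $g$ as for $g^*$. Let $g'$ have the initial factors of $g$ and the other factors of $g^*$. Then $\ell_Q(\theta^*,g')\ge\ell_Q(\theta^*,g^*)$. In terms of Kullback–Leibler divergence,

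$$
\mathrm{KL}(Q\|P_{\theta^*,g'})\le \mathrm{KL}(Q\|P^*)\le\sum_o (Q-P^*)^2/P^*.
$$

Pinsker's inequality gives $\|P_{\theta^*,g'}-P^*\|=O(\|Q-P^*\|)$. On the complete cell $z$, this difference is $\theta^*(z)\{g(0|z)-g^*(0|z)\}$. ∎

## 3. Models with Enough Complete Cases

In this section $w\in\mathcal W$ is fixed and $\alpha=w/(1-w)$.

### 3.1 A Convex Function from the Cyclic Inequality

**Lemma 2.** *There is a function $V:(0,\infty)\to\mathbb R$ such that $\Phi(x)=xV(x)$ is strictly convex and*

$$
(1-y)\{1+V(x)\}\le\alpha\{x+\Phi(y)\}\qquad(x>0,\ 0<y<1). \tag{3.1}
$$

*Proof.* We minimize (1.2) by dynamic programming. Define

$$
V_1(x)=\alpha x-1,\qquad V_{k+1}(x)=-1+\alpha\inf_{0<y<1}\frac{x+yV_k(y)}{1-y}. \tag{3.2}
$$

*Step 1: $V_k(1)\ge0$.* For $a_0\ge0$, positive $a_1,\dots,a_k$ and $a_{k+1}=0$, consider the noncyclic sum

$$
T=\sum_{i=1}^k a_i(b_i/b_{i-1}-1),\qquad b_i=wa_i+(1-w)a_{i+1}. \tag{3.3}
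$$

We claim that its infimum over $a_2,\dots,a_k$ is $a_1V_k(x)$, where $x=(1-w)a_1/b_0$. This is immediate for $k=1$. For $k>1$, the quantity $y=(1-w)a_2/b_1$ ranges over $(0,1)$ as $a_2$ varies, and

$$
\frac{a_1b_1}{b_0}=\frac{\alpha a_1x}{1-y},\qquad a_2=\frac{\alpha a_1y}{1-y}.
$$

By induction, the terms with $i\ge2$ have infimum $a_2V_{k-1}(y)$, and the claim follows from (3.2).

When $a_0=0$, we have $x=1$ and

$$
T=\lim_{\epsilon\downarrow0}S_w(a_1,\dots,a_k,\epsilon). \tag{3.4}
$$

This is nonnegative because $w\in\mathcal W$. Hence $V_k(1)\ge0$.

*Step 2: shape of $V_k$.* We show by induction that $V_k$ is finite and concave with slopes at least $\alpha$, and that $V_k(e^\lambda)$ is convex in $\lambda$. This holds for $k=1$.

Suppose that it holds for $k$. The two curvature conditions force the left and right derivatives of $V_k$ to agree. They also make $V_k'(y)$ nonincreasing and $yV_k'(y)$ nondecreasing. Thus $V_k'$ is locally Lipschitz, and $\Phi_k(y)=yV_k(y)$ satisfies, almost everywhere,

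$$
\Phi_k''=V_k'+(yV_k')'\ge V_k'\ge\alpha. \tag{3.5}
$$

Substitute $y=1-e^{-\tau}$ and put $H(\tau)=\Phi_k(y)/(1-y)$. Then $H'$ is locally Lipschitz, and almost everywhere

$$
\begin{aligned}
(1-y)H''(\tau)&=\Phi_k+(1-y)\Phi_k'+(1-y)^2\Phi_k''\\
&\ge V_k(y)+(1-y)V_k'(y)\ \ge\ V_k(1)\ \ge\ 0.
\end{aligned}
$$

The three inequalities use (3.5), concavity and Step 1, respectively. So $H$ is convex.

Now

$$
V_{k+1}(e^\lambda)=-1+\alpha\inf_{\tau>0}\{e^{\lambda+\tau}+H(\tau)\}.
$$

The infimum is finite because $H$ has an affine minorant. It is convex in $\lambda$ because the expression in braces is jointly convex. By (3.2), $V_{k+1}$ is also an infimum of affine functions of $x$ with slopes at least $\alpha$. This completes the induction.

*Step 3: the limit.* Letting $y\downarrow0$ in (3.2) gives $V_2\le V_1$, and hence $V_{k+1}\le V_k$ for all $k$. For $x\ge1$ we have $V_k(x)\ge0$. For $x<1$, convexity in $\log x$ gives

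$$
V_k(x)\ge2V_k(1)-V_k(1/x)\ge-V_1(1/x).
$$

So $V_k$ decreases to a finite function $V$. Passing to the limit in $(1-y)\{1+V_{k+1}(x)\}\le\alpha\{x+\Phi_k(y)\}$ gives (3.1). By (3.5), $\Phi(x)-\alpha x^2/2$ is convex. ∎

### 3.2 Absence of False Stationary Points

**Proposition 1.** *Let $w\in\mathcal W$, and let $(\theta^*,g^*)$ be positive with $g^*(0|z)\ge w$ for all $z$. Then every stationary point of $\ell_{P^*}$ has $\theta=\theta^*$ and $P=P^*$.*

*Proof.* By Lemma 1, $g(0|z)=g^*(0|z)\ge w$, so $L(z,0)=\theta^*(z)/\theta(z)$. Remove probability $w$ from the complete pattern by defining the conditional distributions

$$
\kappa(m|z)=\frac{g(m|z)-wI(m=0)}{1-w},\qquad
\kappa^*(m|z)=\frac{g^*(m|z)-wI(m=0)}{1-w}.
$$

Let $R$ and $R^*$ be the distributions of the observed cell under $\theta\kappa$ and $\theta^*\kappa^*$. Then $R^*=LR$ on both complete and incomplete cells.

Put $x(o)=(1-w)L(o)$. By (2.1),

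$$
y(z):=\sum_m\kappa(m|z)x(z,m)=1-w\frac{\theta^*(z)}{\theta(z)}\in(0,1). \tag{3.6}
$$

By (2.2) with $g'=g^*$,

$$
\sum_{z,m}\theta\kappa^*x\le\sum_{z,m}\theta\kappa x=1-w. \tag{3.7}
$$

Using $R^*=LR$ and $\theta(1-y)=w\theta^*$ for the first equality, we obtain

$$
\begin{aligned}
w+\alpha\sum_oR\,\Phi(x)
&=\sum_{z,m}\theta\kappa^*(1-y)\{1+V(x)\}\\
&\le\alpha\sum_{z,m}\theta\kappa^*\{x+\Phi(y)\}\\
&\le w+\alpha\sum_z\theta\,\Phi(y)\\
&\le w+\alpha\sum_oR\,\Phi(x).
\end{aligned}\tag{3.8}
$$

The inequalities are (3.1), (3.7) and Jensen's inequality applied to (3.6). All three must be equalities.

Let $x_0$ be the value of $x$ on the cell where every variable is missing. That pattern has positive probability under $\kappa^*(\cdot|z)$ for every $z$. Hence every $y(z)$ is a zero of

$$
y\mapsto\alpha\{x_0+\Phi(y)\}-(1-y)\{1+V(x_0)\}.
$$

This function is nonnegative and strictly convex on $(0,1)$, so it has at most one zero. Thus $y(z)$ is constant, and (3.6) gives $\theta=\theta^*$. Finally, $g$ maximizes $\ell_{P^*}(\theta^*,\cdot)$, so $P=P^*$. ∎

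## 4. A Three-Variable Model with a False Maximum

**Proposition 2.** *Suppose that $S_w(a_1,\dots,a_N)<0$, and let $w'<w$. There is a BCMAR model with single-variable blocks having $2$, $N$ and $N$ categories, and a positive true parameter with $g^*(0|z)\ge w'$ for all $z$, for which $\ell_{P^*}$ has a local maximum with $\theta\neq\theta^*$. The conclusion of Theorem 2(b) holds for this model.*

We first construct an example with zero probabilities, and then perturb it.

### 4.1 A Boundary Example

Scale $a$ so that $\sum a_i=\sum b_i=1$. Let $Z_{(1)}\in\{0,1\}$, and let $Z_{(2)}$ and $Z_{(3)}$ be integers modulo $N$. For each $i$, the two cells

$$
(0,i,i+1)\quad\text{and}\quad(1,i+1,i)
$$

each have probability $a_i/2$ under $\theta^\circ$ and $b_i/2$ under $\theta^\dagger$. All other cells have probability zero. The sequence $a$ is not constant, so $\theta^\dagger\ne\theta^\circ$.

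Under both mechanisms $g^\circ$ and $g^\dagger$, a case is complete with probability $w$. Otherwise exactly one variable is observed, as shown in Table 1.

**Table 1.** *The variable observed in an incomplete case*

| | $Z_{(1)}=0$ | $Z_{(1)}=1$ | Value seen |
|---|---|---|---|
| True mechanism $g^\circ$ | $Z_{(2)}$ | $Z_{(3)}$ | $i$ |
| False mechanism $g^\dagger$ | $Z_{(3)}$ | $Z_{(2)}$ | $i+1$ |

Both mechanisms satisfy (1.1). Put $P^\circ=P_{\theta^\circ,g^\circ}$ and $\ell^\circ=\ell_{P^\circ}$. We show that $\xi^\dagger=(\theta^\dagger,g^\dagger)$ is a strict local maximum of $\ell^\circ$ on $\Xi$.

Near $g^\dagger$, describe $g$ by $\phi=\Pr(M_{(1)}=1)$ and by the conditional laws $g^0,g^1$ of $(M_{(2)},M_{(3)})$ given $Z$ and $M_{(1)}=0,1$. These vary independently, and

$$
\ell^\circ=\{w\log(1-\phi)+(1-w)\log\phi\}+w\sum_z\theta^\circ(z)\log g^0(0,0|z)+F(\theta,g^1),
$$

where $F$ is smooth near $(\theta^\dagger,g^{1\dagger})$. The first term is uniquely maximized at $\phi=1-w$. The second is uniquely maximized by $g^0(0,0|z)\equiv1$, since $g^0$ depends only on $(z_{(1)},z_{(2)})$ and every such pair has positive probability. It remains to treat $F$.

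At $\xi^\dagger$, we have $L=a_i/b_{i-1}$ on the two cells where only $Z_{(2)}=i$ or only $Z_{(3)}=i$ is observed. On the other incomplete cells $L=0$.

First vary $\theta$. On the support of $\theta^\dagger$, the partial derivatives of $F$ are

$$
\{wa_i+(1-w)a_{i+1}\}/b_i=1.
$$

Off the support, they have the form $(1-w)a_{i+1}/b_i<1$. The function $F(\cdot,g^{1\dagger})$ is concave, and the complete cases make it strictly concave in the coordinates on the support. So $\theta^\dagger$ is its unique maximizer.

Next vary $g^1$. The gradient of $F$ defines a linear function proportional to $\sum\theta^\dagger g^1L$. Let $\lambda=\Pr(M_{(2)}=0|Z_{(1)}=0,M_{(1)}=1)$, which by (1.1) cannot depend on $i$. The contribution of the cells with $Z_{(1)}=0$ is at most

$$
\frac12\sum_ib_i\Bigl\{\lambda\frac{a_i}{b_{i-1}}+(1-\lambda)\frac{a_{i+1}}{b_i}\Bigr\}
=\frac{1+\lambda S_w(a)}2.
$$

Since $S_w(a)<0$, the value $1/2$ is attained only when $\lambda=0$ and $Z_{(3)}$ is then always observed. The cells with $Z_{(1)}=1$ are handled in the same way, with the two patterns interchanged.

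Thus $g^{1\dagger}$ is the unique maximizer of this linear function on a polytope. The function therefore falls by at least a constant multiple of $\|g^1-g^{1\dagger}\|$. By continuity of the gradient, there is $c>0$ such that, near $(\theta^\dagger,g^{1\dagger})$,

$$
F(\theta,g^1)\le F(\theta,g^{1\dagger})-c\|g^1-g^{1\dagger}\|.
$$

This proves that $\xi^\dagger$ is a strict local maximum.

### 4.2 Positive Parameters and Large Samples

Let $\mathcal K$ be the intersection of $\Xi$ with a closed ball centered at $\xi^\dagger$, and let $\partial\mathcal K$ be its intersection with the bounding sphere. Choose the radius so small that, on $\mathcal K$:

- $\xi^\dagger$ is the unique maximizer of $\ell^\circ$;
- $P$ is bounded away from zero on the support of $P^\circ$;
- $\|\theta-\theta^\circ\|\ge2\varepsilon$ for some $\varepsilon>0$.

Put $4\delta=\ell^\circ(\xi^\dagger)-\max_{\partial\mathcal K}\ell^\circ>0$. Choose a compact set $\mathcal U\subset\mathcal K$ of positive parameters, with nonempty interior in $\Xi$, on which $\ell^\circ\ge\ell^\circ(\xi^\dagger)-\delta$.

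For $Q$ in a neighborhood of $P^\circ$, we have $\ell_Q\ge\ell^\circ-\delta$ on $\mathcal U$. We also have $\ell_Q\le\ell^\circ+\delta$ on $\mathcal K$, since cells outside the support of $P^\circ$ contribute nonpositive terms. Hence

$$
\min_{\mathcal U}\ell_Q>\max_{\partial\mathcal K}\ell_Q. \tag{4.1}
$$

The upper semicontinuous function $\ell_Q$ attains its maximum over $\mathcal K$. By (4.1), this is a local maximum on $\Xi$.

Moreover, EM started in $\mathcal U$ cannot leave $\mathcal K$. The expected complete-data loglikelihood is concave on $\Xi$, so along the segment joining successive iterates it is at least its initial value. By the EM inequality, the same is true of $\ell_Q$. By (4.1), the segment cannot meet $\partial\mathcal K$.

Finally, obtain $(\theta^*,g^*)$ by mixing $\theta^\circ$ and $g^\circ$ with uniform distributions. For a small enough mixing weight, $g^*(0|z)\ge w'$, $\|\theta^*-\theta^\circ\|\le\varepsilon$, and $P^*$ is interior to the above neighborhood. Almost surely, the empirical distribution lies in the neighborhood for all large $n$. This proves Proposition 2. ∎

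## 5. Numerical Bounds for the Threshold

Sums like (1.2) are familiar from Shapiro's cyclic inequality. There too the natural constant fails for long cycles, and the correct one was found by Drinfeld (1971). For $N=2$,

$$
S_w(a_1,a_2)=\frac{w(2w-1)(a_1-a_2)^2(a_1+a_2)}{b_1b_2}, \tag{5.1}
$$

which suggests a threshold of $1/2$. Longer cycles raise it.

### 5.1 Failure at $w=6/11$

In (3.3), take $a_0=0$ and $(a_1,\dots,a_k)=(8,3,5,4,4q,\dots,4q^{k-4})$, where $0<q<1$. Then

$$
11(b_0,\dots,b_4)=(40,\,63,\,43,\,50,\,24+20q),
$$

and $b_i/b_{i-1}=q$ for $5\le i<k$. As $k\to\infty$, the sum of the terms with $i\ge5$ tends to $-4q$. Letting $q\uparrow1$ afterwards gives

$$
T\to\frac{23}{5}-\frac{20}{21}+\frac{35}{43}-\frac{12}{25}-4=\frac3{25}-\frac{125}{903}<0.
$$

By (3.4), $6/11\notin\mathcal W$.

### 5.2 Validity at $w=11/20$

Put $\Psi(u)=u-1-\frac9{10}(\sqrt u-1)^2$. We claim that, for all $u,v>0$,

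$$
\frac{20-9v}{11}\,\Psi(u)\le u-v+v\Psi(v). \tag{5.2}
$$

Write $\sqrt u=1+t$ and $\sqrt v=s$. The right side minus the left side is

$$
\frac{9(10+s^2)}{110}\,t^2+\frac{18(s^2-1)}{11}\,t+\frac{(s-1)^2(10+20s+s^2)}{10}.
$$

This quadratic in $t$ has nonpositive discriminant provided that

$$
E(s)=11(10+s^2)(10+20s+s^2)-900(1+s)^2\ge0.
$$

That holds for $s>0$ because

$$
4E(s)=(2s-3)^2(11s^2+253s+54)+(s^2-29s+314),
$$

and $29^2<4\cdot314$. This proves (5.2).

Now let $v_i=a_{i+1}/b_i$, so that $(20-9v_i)/11=a_i/b_i$. Apply (5.2) with $(u,v)=(v_{i-1},v_i)$ and multiply by $b_i$:

$$
a_i\Psi(v_{i-1})\le \frac{a_ib_i}{b_{i-1}}-a_{i+1}+a_{i+1}\Psi(v_i).
$$

On summing around the cycle, the terms in $\Psi$ cancel and we obtain $S_w(a)\ge0$. So $11/20\in\mathcal W$.

### 5.3 Proof of Theorem 1

The set $\mathcal W$ is closed in $(0,1)$, since $S_w(a)$ is continuous in $w$. If $w'\in\mathcal W$ and $w'<w<1$, then $w\in\mathcal W$, since otherwise Propositions 1 and 2 would contradict each other. Hence $\mathcal W=[w_*,1)$, with $6/11<w_*\le11/20$.

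Part (a) is Proposition 1 at $w_*$. For part (b), apply Proposition 2 at a value strictly between $w$ and $w_*$. If $w<1/2$, choose that value below $1/2$ and use (5.1) to take $N=2$. The same argument proves Theorem 2(b). ∎

## 6. Estimation from Finite Samples

The empirical distribution is within $O_p(n^{-1/2})$ of $P^*$, and it is positive with probability tending to one. Theorem 2(a) therefore follows from the next two propositions.

### 6.1 Root-$n$ Consistency of All Stationary Points

**Proposition 3.** *Under the assumptions of Theorem 1(a), the stationary points of $\ell_Q$ satisfy $\|\theta-\theta^*\|=O(\eta)$, uniformly as $\eta=\|Q-P^*\|\to0$.*

*Proof.* By (2.1), $\theta(z)\ge Q(z,0)$, so $\theta$ is bounded away from zero. Also $\ell_Q(\theta,g)\ge\ell_Q(\theta,g^*)$, which is bounded below. Hence $P$ is bounded away from zero. As $Q\to P^*$, any limit of stationary points therefore satisfies (2.1) and (2.2) for $P^*$. By Proposition 1 and compactness, $\theta\to\theta^*$ and $P\to P^*$ uniformly over stationary points.

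Fix $w\in(1/2,w_*)$. By Lemma 1, both $g(0|z)$ and $g^*(0|z)$ exceed $w$ for small $\eta$. Put

$$
u=\frac{\theta^*}{\theta}-1,\quad d=L-1,\quad U^2=\sum_z\theta u^2,\quad D^2=\sum_{o:\,m\ne0}Pd^2.
$$

Lemma 1 gives $d(z,0)=u(z)+O(\eta)$. By (2.1),

$$
g(0|z)u(z)=-\sum_{m\ne0}g(m|z)d(z,m)+O(\eta),
$$

and the Cauchy–Schwarz inequality yields

$$
wU\le\sqrt{1-w}\,D+O(\eta). \tag{6.1}
$$

On the other hand, since $Pd=Q-P$,

$$
D^2=\sum_{z,\,m\ne0}\theta u g^*d+\sum_{z,\,m\ne0}\theta(g^*-g)d+O(\eta D).
$$

The first sum is at most $\{1+o(1)\}\sqrt{1-w}\,UD$, by the Cauchy–Schwarz inequality and $P_{\theta,g^*}/P\to1$. By (2.2), the second sum is nonpositive once the terms with $m=0$ are included. Those terms are $O(\eta U+\eta^2)$ by Lemma 1. Substituting (6.1) gives

$$
D^2\le\{1+o(1)\}\frac{1-w}{w}D^2+O(\eta D+\eta^2).
$$

Since $w>1/2$, it follows that $D=O(\eta)$, and then $U=O(\eta)$. ∎

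### 6.2 EM Algorithm

Stationary points need not be isolated, and a boundary fixed point of EM need not be stationary. We handle the first difficulty by the Łojasiewicz method (Absil, Mahony and Andrews, 2005), using two published results.

(i) For a matrix $A$ of full row rank, $(AWA^T)^{-1}AW$ is bounded over all positive diagonal matrices $W$ (Stewart, 1989).

(ii) Let $f$ be subanalytic, continuous on its closed domain and $+\infty$ elsewhere. Near each point $\bar x$ of the domain, there are $C$ and $\gamma\in(0,1)$ such that $|f(x)-f(\bar x)|^\gamma\le C\|v\|$ for every subgradient $v$ of $f$ at $x$ (Bolte, Daniilidis and Lewis, 2007, Theorem 3.1; the case of noncritical $\bar x$ is immediate).

**Proposition 4.** *If $Q$ is positive, EM converges from every positive starting value to a stationary point of $\ell_Q$.*

*Proof.* Write $\xi=(\theta,g)$ and $\Xi=\{\xi\ge0:A\xi=\beta\}$, with $A$ of full row rank. Let $\ell_t=\ell_Q(\xi^t)$, $\Delta_t=\ell_{t+1}-\ell_t$ and $c^t=\nabla\ell_Q(\xi^t)$. The next iterate maximizes

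$$
G_t(\xi)=\sum_i c_i^t\xi_i^t\log(\xi_i/\xi_i^t)
$$

over $\Xi$, and $\Delta_t\ge\max G_t$. All iterates are positive. Monotonicity of $\ell_t$ keeps $P$ away from zero, while $L\ge Q$ and $\theta^t(z)\ge Q(z,0)$ for $t\ge1$. So all $c_i^t$ with $t\ge1$ lie between two positive constants.

Put $r_i^t=\xi_i^t/\xi_i^{t+1}$. The first-order condition for the M step is

$$
\sum_i c_i^tr_i^t\xi_i=\sum_i c_i^t\xi_i^t\qquad\text{for all }\xi\in\Xi. \tag{6.2}
$$

Taking $\xi=\xi^t$ shows that

$$
\Delta_t\ge\sum_ic_i^t\xi_i^t(r_i^t-1-\log r_i^t)\ge\frac12\sum_{r_i^t>1}c_i^t\xi_i^t(1-1/r_i^t)^2.
$$

The sum of the coordinates is constant on $\Xi$. Hence

$$
\|\xi^{t+1}-\xi^t\|_1=2\sum_{r_i^t>1}\xi_i^t(1-1/r_i^t)\le C\sqrt{\Delta_t}. \tag{6.3}
$$

Next set

$$
W=\operatorname{diag}(\xi^t),\quad \mu=(AWA^T)^{-1}AWc^t,\quad e=c^t-A^T\mu,\quad \sigma_t^2=e^TWe.
$$

Then $AWe=0$, and $e$ is bounded by (i). For a small fixed $\tau>0$, the point $\xi^t+\tau We$ lies in $\Xi$. The bound $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ shows that $G_t\ge\tau\sigma_t^2/2$ there. So $\sigma_t\le C\sqrt{\Delta_t}$.

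Apply (ii) to $f(x)=-\ell_Q(x^2)$ on the compact set $\{x\ge0:x^2\in\Xi,\ \ell_Q(x^2)\ge\ell_0\}$, with squares taken coordinatewise. On this set $f$ agrees with $-\ell_Q(x^2)+\mu^T(Ax^2-\beta)$. It therefore has a subgradient of norm $2\sigma_t$ at $\sqrt{\xi^t}$.

Let $\epsilon_t=\lim_s\ell_s-\ell_t$. Covering the limiting level set by finitely many neighborhoods gives $\epsilon_t^\gamma\le C\sqrt{\Delta_t}$ for some $\gamma<1$ and all large $t$. Since $\Delta_t=\epsilon_t-\epsilon_{t+1}$, it follows that

$$
\sqrt{\Delta_t}\le C'(\epsilon_t^{1-\gamma}-\epsilon_{t+1}^{1-\gamma}).
$$

By (6.3), $\xi^t$ converges to some $\xi^\infty$, and $c^t\to c^\infty=\nabla\ell_Q(\xi^\infty)$.

Finally, $\prod_{t=1}^Tr_i^t=\xi_i^1/\xi_i^{T+1}\ge\xi_i^1$. The arithmetic–geometric mean inequality gives

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tc_i^tr_i^t\ge c_i^\infty.
$$

Averaging (6.2) over $t$ now yields $c^\infty\cdot\xi\le c^\infty\cdot\xi^\infty$ for all $\xi\in\Xi$, which is stationarity. ∎

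Propositions 1 and 4 also give a statement about a single data set. Suppose that the observed table is fitted exactly by a positive parameter whose complete-case probabilities are all at least $w_*$. Then EM reaches the ML estimate of $\theta$ from every positive starting value.

## 7. Bivariate Categorical Data

Three variables are needed in Theorem 1(b). Two variables in one block are MAR, and the loglikelihood is then concave. Two variables in separate blocks give the $J\times K$ model of Zhou, Little and Kalbfleisch (2010, Section 3), with parameters $\theta_{jk}$, $\phi=\Pr(M_{(1)}=1)$ and $\phi_j^{(l)}=\Pr(M_{(2)}=1|M_{(1)}=l,Z_{(1)}=j)$.

**Proposition 5.** *In this model, suppose that $Q=P_{\theta^*,g^*}$ is positive. Then every stationary point of $\ell_Q$ has $\theta=\theta^*$.*

*Proof.* The parameters $\phi$ and $\phi_j^{(0)}$ factor out of the likelihood, so they equal their starred values. Write $\theta_{jk}=p_jt_{jk}$ with $\sum_kt_{jk}=1$, and put $\rho_j=1-\phi_j^{(1)}$. Let $L_0$ be the value of $L$ when both variables are missing, and $L_0+h_k$ its value when only $Z_{(2)}=k$ is observed. Equation (2.1) reads

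$$
(1-\phi)\frac{p_j^*}{p_j}\Bigl\{(1-\phi_j^{(0)})\frac{t_{jk}^*}{t_{jk}}+\phi_j^{(0)}\Bigr\}+\phi(L_0+\rho_jh_k)=1. \tag{7.1}
$$

For fixed $j$, the ratio $t^*_{jk}/t_{jk}$ is thus a nonincreasing function of $h_k$. Therefore

$$
H_j^*:=\sum_kt_{jk}^*h_k\le H_j:=\sum_kt_{jk}h_k.
$$

Stationarity in $\rho_j$ gives $\rho_jH_j=H_j^+=\max(H_j,0)$. Averaging (7.1) with weights $t_{jk}$ then shows that $p_j^*/p_j$ is a nonincreasing function of $H_j^+$. Hence

$$
\sum_jp_j^*\rho_j^*H_j^*\le\sum_jp_j^*H_j^+\le\sum_jp_jH_j^+=\sum_jp_j\rho_jH_j.
$$

This says that $\sum(Q-P)L\le0$ over the cells with $M_{(1)}=1$. Both $Q$ and $P$ give these cells total probability $\phi$, so the sum equals $\sum(Q-P)^2/P$. Thus $L_0=1$ and $h=0$. The average of (7.1) now gives $p=p^*$, and (7.1) itself gives $t=t^*$. ∎

In particular, suppose that all counts are positive and that the noniterative estimates of Zhou, Little and Kalbfleisch (2010, Section 3.2) lie in the parameter space. Then EM converges to their estimate of $\theta$ from every positive starting value, however few cases are complete.

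## 8. Discussion

Lemma 1 prevents a stationary point from misjudging how often a case is complete. The remaining danger is a form of label switching, in which incomplete cases are assigned to the wrong cells and distort $\theta$ enough to support that assignment. Theorem 1 shows that cyclic reassignments among three variables already attain the worst case over all block structures. This is why the threshold is independent of the size of the model, and why a bare majority of complete cases does not suffice. The quantities $g(0|z)$ in the condition can be estimated from the initial factors alone, without fitting the full model.

The constant $w_*$ is characterized exactly by (1.2), but we have no closed form for it. A numerical calculation with (3.2), which is not part of the proofs, suggests $w_*\approx0.546$. It is a worst-case threshold, and particular models can be free of false maxima well below it.

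Theorem 2 gives root-$n$ consistency of every EM limit. It does not assert that each limit is the global maximum in a finite sample. The results also assume a correctly specified model with unrestricted cell probabilities. Loglinear restrictions on $\theta$ remove the cellwise equation (2.1), and would need a different argument.

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** 531–547.

Baker, S. G. and Laird, N. M. (1988). Regression analysis for categorical variables with outcome subject to nonignorable nonresponse. *J. Amer. Statist. Assoc.* **83** 62–69.

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* **45** 77–120.

Bolte, J., Daniilidis, A. and Lewis, A. (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* **17** 1205–1223.

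Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

Drinfeld, V. G. (1971). A cyclic inequality. *Math. Notes* **9** 68–71.

Fienberg, S. E., Hersh, P., Rinaldo, A. and Zhou, Y. (2007). Maximum likelihood estimation in latent class models for contingency table data. arXiv:0709.3535.

Hoşten, S. and Sullivant, S. (2007). The algebraic complexity of maximum likelihood estimation for bivariate missing data. arXiv:0709.0935.

Jaeger, M. (2005). Ignorability for categorical data. *Ann. Statist.* **33** 1964–1981.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *Adv. Neural Inf. Process. Syst.* **29**.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63** 581–592.

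Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* **112** 189–193.

Sula, E. and Zheng, L. (2022). On the semi-supervised expectation maximization. arXiv:2211.00537.

Tikka, S. and Karvanen, J. (2024). Full law identification under missing data with categorical variables. arXiv:2402.05633.

von Stengel, B. (1996). Efficient computation of behavior strategies. *Games Econom. Behav.* **14** 220–246.

Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* **11** 95–103.

Zhou, Y., Little, R. J. A. and Kalbfleisch, J. D. (2010). Block-conditional missing at random models for missing data. *Statist. Sci.* **25** 517–532.
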